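# Importance sampling for Bayesian inference: sharp bounds for Lipschitz observation maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data are drawn from the model, the mean square error of importance sampling is controlled by the Bochner constant $K_2$ of the link function. González, Elvira and Míguez showed that $K_2=\det(I+F)$ for linear Gaussian models, where $F$ is the signal-to-noise matrix. We ask how much larger $K_2$ can be when the observation map is nonlinear but obeys the same bound on its derivative. For Gaussian noise and any prior satisfying a logarithmic Sobolev inequality, we prove that
$$K_2\le \det\big(I+(2+\|F\|)F\big)^{1/2}.$$
The bound holds at every noise level and has no explicit dependence on the dimension of the state or of the observation. We determine all cases of equality. In particular, linear Gaussian models are the worst among all models with given Lipschitz and log-Sobolev constants. For general $F$, the bound is attained up to a factor depending only on the observation dimension, and nonlinear maps can be worse than all linear ones by an unbounded factor. The same inequality gives the sharp bound on the $\chi^2$-information of a log-Sobolev input to the Gaussian channel.

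## 1. Introduction

### 1.1. Motivation and background

Importance sampling (IS) approximates a posterior law by weighting samples from the prior $\pi_0$ according to their likelihood $g_y$. For a fixed observation $y$, its error is controlled by the $L^2(\pi_0)$ norm of $\ell_y=g_y/\pi_0(g_y)$ [1]. González, Elvira and Míguez [8] let the observation $Y$ be generated by the model. They call $y\mapsto\ell_y$ the *link function*, and they bound the averaged error in terms of the *Bochner constant*
$$K_2=\mathbb E\,\|\ell_Y\|^2_{L^2(\pi_0)}.$$
For observations $Y=h(X)+V$, they compute $K_2$ when the model is linear and Gaussian, and they estimate it when $h$ is bounded.

### 1.2. Impact of nonlinearity

Many observation maps are neither linear nor bounded. Range sensors, rectifiers and ReLU networks are examples, and all of them are Lipschitz. The linear formula in [8] involves $h$ only through its derivative, which suggests the following question.

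> Among all observation maps with a given bound on the derivative, which has the largest Bochner constant? Is it the linear one?

Even finiteness is unclear. A Lipschitz image of a Gaussian vector is subgaussian, but there are subgaussian laws of $h(X)$ for which $K_2=\infty$ [7]. The difficulty is that $K_2$ involves the reciprocal of the density of $Y$, which tail bounds on $h(X)$ do not control well enough.

### 1.3. Contributions

Let $F$ be a matrix bound on the local signal-to-noise ratio, as in (A2) below, and let $\Lambda$ be its largest eigenvalue. The answer is expressed through
$$\mathcal D(F):=\det\big(I+(2+\Lambda)F\big)^{1/2}.\tag{1}$$

- We prove that $K_2\le\mathcal D(F)$ and identify the cases of equality (Theorems 3.1 and 3.2). If $F=\Lambda I$, then $\mathcal D(F)=(1+\Lambda)^{d_y}$, and the linear Gaussian model is exactly the worst case.
- For every $F$, we construct a model with $K_2\ge c\,\mathcal D(F)$, where $c>0$ depends only on $d_y$ (Theorem 3.3). Hence the linear formula $\det(I+F)$ is not an upper bound for nonlinear maps, even up to such a constant.
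- We deduce error bounds that are uniform in both dimensions whenever $\operatorname{tr}F$ stays bounded. We also obtain bounds for Student-$t$ and Cauchy noise.

The proof combines a symmetrization related to the maximum diversity theorem of Leinster and Meckes [10] with the Hamilton–Jacobi method of Bobkov, Gentil and Ledoux [4].

### 1.4. Outline of the paper

Section 2 specifies the model and the sampler. Section 3 states the main results, and Section 4 applies them to examples. Section 5 relates them to earlier work, and Section 6 concludes. The proofs of the theorems are in the appendices.

### 1.5. Summary of notation

- $|\cdot|$ is the Euclidean norm, $Dh$ is the Jacobian of $h$, and $\preceq$ is the Loewner order.
- $\phi_t$ is the density of $\mathcal N(0,tI)$.
- The eigenvalues of $F\succeq0$ are $\Lambda=\lambda_1\ge\lambda_2\ge\cdots$.
- $\mu(f)=\int f\,d\mu$ and $\operatorname{Ent}_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$.
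- A probability measure $\mu$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(F)$ if
$$\operatorname{Ent}_\mu(\psi^2)\le2\int\nabla\psi^\top F\,\nabla\psi\,d\mu$$
for all smooth bounded $\psi$ with bounded gradient.

## 2. Importance samplers

### 2.1. Model

Let $X\sim\pi_0$ take values in $\mathbb R^{d_x}$, and let
$$Y=h(X)+V,\qquad V\sim\mathcal N(0,R),\quad R\succ0,$$
take values in $\mathbb R^{d_y}$, with $V$ independent of $X$. Write $g_y(x)$ for the conditional density of $Y$ given $X=x$. We make two assumptions.

**(A1)** The prior satisfies $\mathrm{LSI}(\Sigma)$ for some $\Sigma\succ0$.

**(A2)** The map $h:\mathbb R^{d_x}\to\mathbb R^{d_y}$ is Lipschitz and, for Lebesgue-almost every $x$,
$$R^{-1/2}Dh(x)\,\Sigma\,Dh(x)^\top R^{-1/2}\preceq F.$$

Assumption (A1) holds for Gaussian priors with covariance $\Sigma$, and for densities $e^{-U}$ with $\nabla^2U\succeq\Sigma^{-1}$. It also holds for the uniform law on $[-1,1]^{d_x}$, with $\Sigma=I$. It is stable under products and Lipschitz images; see [2, Chapter 5].

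### 2.2. Importance sampler

Draw $x^1,\dots,x^N$ iid from $\pi_0$, independently of $Y$. The posterior $\pi_Y=\ell_Y\pi_0$ and the evidence $Z_Y=\pi_0(g_Y)$ are estimated by
$$\pi_Y^N=\frac{\sum_i g_Y(x^i)\,\delta_{x^i}}{\sum_i g_Y(x^i)},\qquad Z_Y^N=\frac1N\sum_{i=1}^N g_Y(x^i).$$

### 2.3. Error bounds

For fixed $y$ and bounded $f$, the mean square error of $\pi_y^N(f)$ is at most $4\|f\|_\infty^2\,\pi_0(\ell_y^2)/N$ [1, Theorem 2.1]. The variance of $Z_y^N/Z_y$ equals $(\pi_0(\ell_y^2)-1)/N$. Averaging over $Y$, as in [8], gives
$$\|\pi_Y(f)-\pi_Y^N(f)\|_2^2\le\frac{4K_2\|f\|_\infty^2}{N},\qquad \Big\|\frac{Z_Y^N}{Z_Y}-1\Big\|_2^2=\frac{K_2-1}{N}.\tag{2}$$
The second relation is an identity, so maximizing $K_2$ is the same as maximizing the relative error of the evidence, for every $N$.

The constant depends on the model only through the law $\mu$ of $R^{-1/2}h(X)$. Indeed, with $d=d_y$ we have $\phi_1^2=(4\pi)^{-d/2}\phi_{1/2}$, and therefore
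$$K_2=K(\mu):=(4\pi)^{-d/2}\int_{\mathbb R^d}\frac{\mu*\phi_{1/2}}{\mu*\phi_1}\,dy.\tag{3}$$
If $\mu$ is Gaussian with covariance $C\succeq 0$, then $K(\mu)=\det(I+C)$ [8, Section 4.1].

## 3. Lipschitz observations

### 3.1. A sharp inequality for the Bochner constant

**Theorem 3.1.** *Let $\mu$ be a probability measure on $\mathbb R^d$ satisfying $\mathrm{LSI}(F)$. Then*
$$K(\mu)\le\mathcal D(F).$$
*Equality holds if and only if $\mu$ is Gaussian with covariance $F$ and all nonzero eigenvalues of $F$ are equal.*

*Proof.* See Appendices A and B. ∎

The measure $\mu$ need not be log-concave or have a density. This matters because Lipschitz maps preserve neither property.

### 3.2. Approximation errors

**Theorem 3.2.** *Under (A1) and (A2), the link function is Bochner square-integrable, and*
$$K_2\le\mathcal D(F)\le\min\Big\{(1+\Lambda)^{\operatorname{rank}F},\ \exp\big((1+\tfrac\Lambda2)\operatorname{tr}F\big)\Big\}.\tag{4}$$
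*Consequently, for all $N\ge1$ and all bounded measurable $f$,*
$$\|\pi_Y(f)-\pi_Y^N(f)\|_2\le2\|f\|_\infty\sqrt{\frac{\mathcal D(F)}N},\qquad \Big\|\frac{Z_Y^N}{Z_Y}-1\Big\|_2^2\le\frac{\mathcal D(F)-1}{N}.$$
*If the prior is Gaussian with covariance $\Sigma$ and $h$ is not affine, then $K_2<\mathcal D(F)$.*

*Proof.* See Appendix C. ∎

**Remark 1.** Take $\pi_0=\mathcal N(0,I)$, $R=\sigma^2I$, and any $L$-Lipschitz map $h$. Then, in every state dimension,
$$K_2\le(1+L^2/\sigma^2)^{d_y}.$$
Equality holds exactly when $h(x)=Wx+w$ with $WW^\top=L^2I$.

### 3.3. The cost of nonlinearity

When the nonzero eigenvalues of $F$ differ, $\mathcal D(F)$ exceeds the linear value, since
$$\mathcal D(F)^2=\prod_j\big[(1+\lambda_j)^2+\lambda_j(\Lambda-\lambda_j)\big].\tag{5}$$
The next result shows that the additional terms are needed.

**Theorem 3.3.** *For each $d$ there is $c_d>0$ with the following property. For every $d\times d$ matrix $F\succeq0$, some model with a standard Gaussian prior, $\Sigma=I$, $R=I$ and $d_x\le d+1$ satisfies (A1), (A2) and*
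$$K_2\ge c_d\,\mathcal D(F).$$

*Proof.* See Appendix D. ∎

**Remark 2.** The model consists of one range sensor and several linear sensors. For $F=\operatorname{diag}(\Lambda,1)$ with $\Lambda$ large, it has $K_2$ of order $\Lambda^{3/2}$. Every linear map obeying the same constraint has $K_2\le2(1+\Lambda)$.

## 4. Special cases

### 4.1. Sensors with or without saturation

Let $R=I$, let the prior satisfy $\mathrm{LSI}(c_0I)$, and let
$$h_i(x)=\sum_{j=1}^{d_x}W_{ij}\,\varsigma(x_j),$$
where $\varsigma$ is $1$-Lipschitz and possibly unbounded. Then (A2) holds with $F=c_0WW^\top$, and (4) gives three regimes.

- If $|W_{ij}|\le a$, then $K_2\le(1+c_0a^2d_yd_x)^{d_y}$, a polynomial in $d_x$.
- If $d_y$ is fixed and the operator norm of $W$ stays bounded, then $K_2$ is bounded uniformly in $d_x$.
- If $\sum_{i,j}W_{ij}^2$ stays bounded, then $K_2$ is bounded uniformly in both $d_x$ and $d_y$.

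For bounded $\varsigma$, this is the example in [8, Section 4.3.1]. Polynomial growth is obtained there for heavy-tailed noise, while the estimate for Gaussian noise is exponential in $\sup|h|^2$.

### 4.2. Student-$t$ and Cauchy noise

**Corollary 4.1.** *Assume (A1) and (A2), and replace $V$ by $U^{-1/2}V$, where $U>0$ is independent of $(X,V)$. Then*
$$K_2\le\mathbb E\,\mathcal D(UF)\le\mathbb E(1+\Lambda U)^{d_y}.$$
*For Student-$t$ noise with $\nu>0$ degrees of freedom, this gives*
$$K_2\le\sum_{k=0}^{d_y}\binom{d_y}{k}\Lambda^k\prod_{i=0}^{k-1}\Big(1+\frac{2i}\nu\Big).$$

*Proof.* Let $g_y^u$ be the likelihood for Gaussian noise with covariance $R/u$, so that $g_y=\mathbb E\,g_y^U$. By the Cauchy–Schwarz inequality,
$$\frac{g_y(x)^2}{\pi_0(g_y)}\le\mathbb E\,\frac{g_y^U(x)^2}{\pi_0(g_y^U)}.$$
Integrate against $\pi_0(dx)\,dy$ and apply Theorem 3.2 with $uF$ in place of $F$. In the Student case $U\sim\chi^2_\nu/\nu$, whose moments are the displayed products. ∎

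### 4.3. A quadratic sensor

Let $X\sim\mathcal N(0,I_2)$, $h(x)=|x|^2/2$ and $R=1$. Then $\mu$ is the standard exponential law, and $\mu*\phi_t(y)\sim e^{-y+t/2}$ as $y\to+\infty$. The integrand in (3) tends to $e^{-1/4}$, so $K_2=\infty$.

Thus Theorem 3.2 does not extend to quadratic maps. The same example shows that, in Theorem 3.1, a Poincaré inequality would not even ensure finiteness, with or without log-concavity.

## 5. Comparison with some existing results

### 5.1. Importance sampling for Bayesian inference

The inequality $K_2\le(1+\Lambda)^{d_y}$ is derived in [8] for linear Gaussian models. Theorem 3.2 extends it, with no loss in the constant, to all models satisfying (A1) and (A2). For linear models, $\operatorname{tr}F$ is the intrinsic dimension of Agapiou et al. [1]. Since $\Lambda\le\operatorname{tr}F$, inequality (4) shows that a bound on this quantity also suffices for nonlinear models.

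Our sharpness statements concern $K_2$, and hence the mean square error of the evidence. The sample size needed for accuracy in probability is governed by relative entropy [5] and can be smaller.

### 5.2. The $\chi^2$-information of the Gaussian channel

The number $K(\mu)-1$ is the $\chi^2$-mutual information between an input with law $\mu$ and its observation in standard Gaussian noise. For $L$-subgaussian inputs and noise level $\sigma$, Goldfeld et al. [7] prove that this information is finite when $L<\sigma/2$ and can be infinite when $L\ge\sqrt2\,\sigma$. They also show that, divided by $N$, it equals the expected $\chi^2$-divergence of the smoothed empirical measure [7, Lemma 1]. Block et al. [3] locate the threshold for the parametric rate over the subgaussian class at $L=\sigma$.

Under a logarithmic Sobolev inequality there is no threshold. If $\mu$ satisfies $\mathrm{LSI}(L^2I)$ and $\mu_N$ is its empirical measure, Theorem 3.1 gives, for every $\sigma>0$,
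$$\mathbb E\,\chi^2\big(\mu_N*\phi_{\sigma^2}\,\big\|\,\mu*\phi_{\sigma^2}\big)\le\frac{(1+L^2/\sigma^2)^d-1}{N}.$$
Equality holds only for Gaussian $\mu$ with covariance $L^2I$. A related observation in [12] is that $\int p/(p*\phi_t)\,dy=O(t^{-d/2})$ for log-smooth, strongly log-concave densities $p$. That setting does not cover Lipschitz images.

The constant $K(\mu)$ is also the trace of the Gibbs sampler that alternates between input and output; see [11]. Klartag and Ordentlich [9, Theorem 1.1] bound the largest nontrivial eigenvalue of this operator by its Gaussian value, under a Poincaré inequality. For $F=\Lambda I$, Theorem 3.1 gives the Gaussian comparison for the sum of all eigenvalues.

### 5.3. Maximum diversity

For a symmetric matrix $Z$ with positive entries, the theorem of Leinster and Meckes [10] implies that
$$\sum_i\frac{p_i}{(Zp)_i}\le\max_q\frac1{q^\top Zq},$$
where $p$ and $q$ are probability vectors. The integral in (3) has the form of the left side, with a Gaussian kernel in place of $Z$. On $\mathbb R^d$, however, the right side is infinite. Our proof uses the logarithmic Sobolev inequality to replace the Gaussian kernel by one whose minimal energy is positive and explicit.

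## 6. Conclusions

For log-Sobolev priors and Gaussian noise, a bound on the derivative of the observation map guarantees the Monte Carlo rate for the averaged error. Under an isotropic bound, the linear Gaussian model has the largest Bochner constant. Under an anisotropic bound, nonlinear models can be worse, and (1) gives the worst case up to a factor depending on $d_y$. We have not determined the exact supremum when the nonzero eigenvalues of $F$ differ.

## Appendix A. Proof of the inequality in Theorem 3.1

### A.1. Preliminaries

Herbst's argument [2, Proposition 5.4.1] shows that a measure satisfying $\mathrm{LSI}(F)$ has a mean $\bar x$, and that
$$\int e^{a\cdot(x-\bar x)}\,d\mu\le e^{a^\top Fa/2}\qquad(a\in\mathbb R^d).\tag{6}$$
For singular $F$, apply it to $F+\epsilon I$ and let $\epsilon\to0$.

The functional $K$ is invariant under translations and rotations, so we take $\bar x=0$ and $F$ diagonal. If $\lambda_j=0$, then (6) forces $x_j=0$ almost surely. Deleting that coordinate changes neither $K(\mu)$ nor $\mathcal D(F)$. The case $F=0$ being trivial, we assume that all $\lambda_j>0$.

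Set
$$p=\mu*\phi_{1/2},\qquad P=\mu*\phi_1=p*\phi_{1/2},\qquad c_j=\lambda_j+\tfrac12.$$
By (6), $\int e^{a\cdot y}p\,dy\le\exp(\sum_jc_ja_j^2/2)$. Averaging over independent $a_j\sim\mathcal N(0,\theta/c_j)$ gives
$$\int\exp\Big(\theta\sum_j\frac{y_j^2}{2c_j}\Big)p(y)\,dy<\infty\qquad(0<\theta<1).\tag{7}$$

For each coordinate, define the positive numbers
$$b_j=\frac1{2(1+2\lambda_j+\Lambda\lambda_j)},\qquad \kappa_j=\sqrt{1-2c_jb_j},\qquad \gamma_j=\sqrt{\kappa_j^2-b_j/2},\qquad \Delta_j=\frac{\kappa_j\Lambda}{\lambda_j}.$$
They satisfy $\tfrac12<\kappa_j^2<1$ and $\gamma_j<\kappa_j\le\Delta_j$. Moreover,
$$\prod_j(\kappa_j^2-\gamma_j^2)^{1/2}=\frac1{2^d\,\mathcal D(F)}.\tag{8}$$
Finally, put
$$A_j=\Delta_j+(1+\Lambda)b_j-1,\qquad B_j=\Delta_j-\Lambda b_j-\kappa_j^2,$$
and define the quadratic form
$$Q(y,z)=\sum_j\Big(A_jy_j^2-\frac{2\Delta_j}{\kappa_j}y_jz_j+\frac{B_j}{\kappa_j^2}z_j^2\Big).$$

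**Lemma A.1.** *For every $j$, we have $A_j,B_j>0$ and $\sqrt{A_jB_j}\ge\Delta_j-\gamma_j$.*

*Proof.* Drop the index, and let $\gamma_0=1-(1+\lambda)b>0$. Direct expansion gives
$$A=\Delta-\gamma_0+b(\Lambda-\lambda),\qquad B=\Delta-\gamma_0-b(\Lambda-\lambda),$$
$$\gamma^2-\gamma_0^2=\tfrac b2-(1+\lambda)^2b^2=b^2\lambda(\Lambda-\lambda).$$
Thus $\gamma_0\le\gamma<\kappa=\Delta\lambda/\Lambda$, which implies
$$2\Delta-\gamma-\gamma_0\ge(\gamma+\gamma_0)\frac{\Lambda-\lambda}{\lambda}.$$
It follows that
$$AB-(\Delta-\gamma)^2=(\gamma-\gamma_0)(2\Delta-\gamma-\gamma_0)-b^2(\Lambda-\lambda)^2\ge0.$$
Since $\Delta>\gamma$, we have $AB>0$. Also $A+B=2(\Delta-\gamma_0)>0$, so both numbers are positive. ∎

### A.2. A localized form of the log-Sobolev inequality

For $\alpha\in(0,\infty)^d$, define
$$H_\alpha(y,w)=\sum_j\Big\{2\alpha_j\big(y_j^2-c_j-c_jy_jw_j\big)-\lambda_j(w_j-\alpha_jy_j)^2\Big\}.$$

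**Lemma A.2.** *If $u$ is smooth and $\int(1+|y|^2+|\nabla u|^2)e^up\,dy<\infty$, then*
$$\int H_\alpha(y,\nabla u)\,e^u\,p\,dy\le0.$$

*Proof.* Let $\psi\in C_c^\infty$. The entropy inequality states that $\mu(G\psi^2)\le\operatorname{Ent}_\mu(\psi^2)$ whenever $\mu(e^G)\le1$. By (6), it applies to $G(x)=a\cdot x-a^\top Fa/2$. Together with $\mathrm{LSI}(F)$, this gives
$$\int(2a\cdot x-a^\top Fa)\psi^2\,d\mu\le4\int\nabla\psi^\top F\nabla\psi\,d\mu.$$
Apply this to $\psi(\cdot+\xi)$ and average over $\xi\sim\mathcal N(0,I/2)$. Write $x=y-\xi$, and use the Gaussian identity $\mathbb E[\xi\,\psi^2(x+\xi)]=\mathbb E[(\psi\nabla\psi)(x+\xi)]$. We obtain
$$\int\Big[(2a\cdot y-a^\top Fa)\psi^2-2\psi\,a\cdot\nabla\psi-4\nabla\psi^\top F\nabla\psi\Big]p\,dy\le0.\tag{9}$$

We now localize with a Gaussian window, as in the IMS formula [6, Chapter 3]. Let $\omega_a(y)$ be the density at $a$ of $\bigotimes_j\mathcal N(\alpha_jy_j,\alpha_j)$, and put $\zeta_j=a_j-\alpha_jy_j$. Then
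$$2\partial_j(\psi\sqrt{\omega_a})=(2\partial_j\psi+\zeta_j\psi)\sqrt{\omega_a}.$$
Apply (9) to $\psi\sqrt{\omega_a}$ and integrate over $a\in\mathbb R^d$. For fixed $y$, the variable $\zeta_j$ has mean zero and variance $\alpha_j$ under $\omega_a(y)\,da$. Hence
$$\sum_j\int\Big[2\alpha_j(y_j^2-c_j)\psi^2-2\alpha_jy_j\psi\,\partial_j\psi-\lambda_j\big(\alpha_j^2y_j^2\psi^2+4(\partial_j\psi)^2\big)\Big]p\,dy\le0.$$
Take $\psi(y)=\chi(y/r)e^{u(y)/2}$, where $\chi\in C_c^\infty$ equals one near the origin, and let $r\to\infty$. The sum of the brackets converges to $H_\alpha(y,\nabla u)e^u$, and dominated convergence applies. ∎

### A.3. An infimum-convolution inequality

Following the method of [4], we integrate Lemma A.2 along a Hamilton–Jacobi equation.

**Lemma A.3.** *Let $\Psi:\mathbb R^d\to\mathbb R$ be smooth and convex, with bounded gradient. Then*
$$\Big(\prod_j\kappa_j\Big)\int\exp\Big\{|y|^2+\min_z\big[\Psi(z)+Q(y,z)\big]\Big\}\,p(y)\,dy\le\int e^{\Psi(y)-|y|^2}p(y)\,dy.$$

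*Proof.* Let $u_0(z)=\Psi(z)-|z|^2$, which is bounded above. Put $\beta_j=\kappa_j^{-2}-1$. For $0\le s\le1$, define
$$v_j(s)=1+\beta_js,\qquad \alpha_j(s)=\frac{(\Lambda+s)\beta_j}{c_jv_j(s)},\qquad \tau_j(s)=\frac{\lambda_j}2\int_0^s\frac{dt}{(\Lambda+t)v_j(t)}.$$
Since $1-\kappa_j^2=2c_jb_j$, the endpoint values are
$$v_j(1)=\kappa_j^{-2},\qquad \tfrac12\alpha_j(0)=\Lambda b_j/\kappa_j^2,\qquad \tfrac12\alpha_j(1)=(1+\Lambda)b_j.\tag{10}$$
The Cauchy–Schwarz inequality and $\int_0^1v_j^{-2}\,dt=\kappa_j^2$ give
$$\tau_j(s)\le\frac{\lambda_j\kappa_j}{2\Lambda}=\frac{\kappa_j^2}{2\Delta_j}.\tag{11}$$
For $0<s\le1$, set $u_s(y)=\min_zJ_s(y,z)$, where
$$J_s(y,z)=u_0(z)+\frac12\sum_j\bigg[\alpha_j(s)y_j^2-\alpha_j(0)z_j^2-\log v_j(s)+\frac{\big(z_j-y_j/\sqrt{v_j(s)}\big)^2}{\tau_j(s)}\bigg].$$

*Step 1: regularity.* By (10) and (11), the coefficient of $z_j^2$ in $J_s-\Psi$ is at least $B_j/\kappa_j^2>0$. Thus $J_s(y,\cdot)$ is strongly convex. Its minimizer $z$ is unique, and it is smooth in $(s,y)$ by the implicit function theorem. The stationarity condition is
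$$\xi_j:=\frac{y_j/\sqrt{v_j}-z_j}{\tau_j}=\partial_j\Psi(z)-(2+\alpha_j(0))z_j.$$
Equivalently,
$$\big[1-\tau_j(2+\alpha_j(0))\big]z_j=y_j/\sqrt{v_j}-\tau_j\partial_j\Psi(z).$$
The bracket is at least $B_j/\Delta_j$. Hence $|z|+|\xi|\le C(1+|y|)$, uniformly in $s$. As $s\downarrow0$, we have $z\to y$ and $\tau_j\xi_j^2\to0$, so $u_s(y)\to u_0(y)$.

Evaluating $J_s$ at $z_j=y_j/\sqrt{v_j}$ also gives
$$u_s(y)\le\sup u_0+\sum_j\Big(1-\frac1{v_j}\Big)\frac{y_j^2}{2c_j}\le\sup u_0+\sum_j\frac{y_j^2}{4c_j}.\tag{12}$$

*Step 2: the equation.* Differentiating $J_s$ at its minimizer yields
$$\partial_ju_s=\alpha_jy_j+\frac{\xi_j}{\sqrt{v_j}},\qquad \partial_su_s=\frac12\sum_j\Big[\alpha_j'y_j^2-\frac{\beta_j}{v_j}-\frac{\beta_jy_j\xi_j}{v_j^{3/2}}-\tau_j'\xi_j^2\Big].$$
The definitions give
$$(\Lambda+s)\frac{\beta_j}{v_j}=c_j\alpha_j,\qquad(\Lambda+s)\alpha_j'=\alpha_j(1-c_j\alpha_j),\qquad(\Lambda+s)\tau_j'=\frac{\lambda_j}{2v_j}.$$
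Substituting these identities, we find
$$4(\Lambda+s)\,\partial_su_s=H_{\alpha(s)}(y,\nabla u_s).$$

*Step 3: integration.* By Steps 1 and 2, both $|\partial_su_s|$ and $|\nabla u_s|^2$ are at most $C(1+|y|^2)$. By (7) and (12), we may differentiate $\int e^{u_s}p\,dy$ under the integral sign and apply Lemma A.2. The derivative is nonpositive. Dominated convergence at $s=0$ then gives
$$\int e^{u_1}p\,dy\le\int e^{u_0}p\,dy.$$
Finally, (10) and (11) imply
$$J_1(y,z)\ge\Psi(z)+Q(y,z)+|y|^2+\sum_j\log\kappa_j.$$
Minimizing over $z$ proves the lemma. ∎

### A.4. An energy bound

Let $\Gamma=\operatorname{diag}(\gamma_j/\kappa_j)$, so that $0\prec\Gamma\prec I$. Define
$$\mathsf k(m,m')=\exp\Big(m\cdot m'-\tfrac12m^\top\Gamma m-\tfrac12m'^\top\Gamma m'\Big).$$

**Lemma A.4.** *Every probability measure $\nu$ on $\mathbb R^d$ satisfies*
$$\iint\mathsf k\,d\nu\,d\nu\ge\det(I-\Gamma^2)^{1/2}.$$

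*Proof.* Put
$$\Phi(w)=\int\exp\big(m\cdot w-\tfrac12m^\top(I+\Gamma)m\big)\,\nu(dm),$$
and let $\varphi$ be the density of $\mathcal N(0,I+\Gamma)$. Gaussian integration gives
$$\int\Phi^2\phi_1=\iint\mathsf k\,d\nu\,d\nu,\qquad\int\Phi\varphi=1,\qquad\int\frac{\varphi^2}{\phi_1}=\det(I-\Gamma^2)^{-1/2}.$$
The claim follows from the Cauchy–Schwarz inequality. ∎

### A.5. Symmetrization

Fix $r\ge1$. Let
$$q_r=\mathbf 1_{\{|y|\le r\}}\,\frac pP,\qquad M_r=\int q_r\,dy\in(0,\infty),$$
and define
$$\Psi_r(z)=\log\int\pi^{-d/2}e^{2z\cdot y'-|y'|^2}\frac{q_r(y')}{P(y')}\,dy'.$$
This function is smooth and convex, with $|\nabla\Psi_r|\le2r$. We have $e^{\Psi_r-|\cdot|^2}=\phi_{1/2}*(q_r/P)$ and $\phi_{1/2}*p=P$. Therefore
$$\int e^{\Psi_r(y)-|y|^2}p(y)\,dy=M_r.\tag{13}$$

Let $T_r(y)$ be the minimizer of $\Psi_r+Q(y,\cdot)$. It is unique and smooth in $y$, because all $B_j>0$. Lemma A.3, equation (13) and the inequality $p\ge q_rP$ give
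$$M_r\ge\iint L_r(y,y')\,q_r(y)q_r(y')\,dy\,dy',\tag{14}$$
where, with $C_0=\pi^{-d/2}\prod_j\kappa_j$,
$$L_r(y,y')=C_0\,\frac{P(y)e^{|y|^2}}{P(y')e^{|y'|^2}}\,\exp\big\{Q(y,T_r(y))+2T_r(y)\cdot y'\big\}.$$
In (14), we may replace $L_r(y,y')$ by the arithmetic mean of $L_r(y,y')$ and $L_r(y',y)$. This is at least their geometric mean, from which the ratio involving $P$ cancels.

Write $z=T_r(y)$ and $\rho_j=(\kappa_j^2A_j/B_j)^{1/4}$, and set
$$m_j=\frac{\rho_jy_j+z_j/\rho_j}{\sqrt2},\qquad n_j=\frac{\rho_jy_j-z_j/\rho_j}{\sqrt2}.$$
Define $z',m',n'$ from $y'$ in the same way. Then
$$z\cdot y'+z'\cdot y=m\cdot m'-n\cdot n'.$$
With $\epsilon=\min_j\sqrt{A_jB_j}>0$, Lemma A.1 and $\Delta_j\ge\kappa_j$ give
$$Q(y,z)=\sum_j\Big[\frac{\sqrt{A_jB_j}-\Delta_j}{\kappa_j}m_j^2+\frac{\sqrt{A_jB_j}+\Delta_j}{\kappa_j}n_j^2\Big]\ge-m^\top\Gamma m+(1+\epsilon)|n|^2.$$
Since $n\cdot n'\le(|n|^2+|n'|^2)/2$, we conclude that
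$$\frac{L_r(y,y')+L_r(y',y)}2\ge\sqrt{L_r(y,y')L_r(y',y)}\ge C_0\,\mathsf k(m,m')\,e^{\epsilon(|n|^2+|n'|^2)/2}.\tag{15}$$

Apply Lemma A.4 to the image of $q_r\,dy/M_r$ under $y\mapsto m$. Using (14), (15) and (8), we obtain
$$M_r\ge C_0\iint\mathsf k(m,m')\,q_r(y)q_r(y')\,dy\,dy'\ge\frac{M_r^2}{(4\pi)^{d/2}\mathcal D(F)}.\tag{16}$$
Thus $M_r\le(4\pi)^{d/2}\mathcal D(F)$. Letting $r\to\infty$ and recalling (3) proves that $K(\mu)\le\mathcal D(F)$. ∎

## Appendix B. The equality cases in Theorem 3.1

The stated conditions are sufficient, by (5) and the Gaussian formula following (3). For necessity, keep the reductions and notation of Appendix A, and assume that $K(\mu)=\mathcal D(F)$. Then $M_r\uparrow M_\infty:=(4\pi)^{d/2}\mathcal D(F)$.

We first show that $T_r(y)$ is bounded in $r$ for each fixed $y$. The functions $\Psi_r$ increase with $r$. By (13) and monotone convergence, there is a point $z_0$ with $\sup_r\Psi_r(z_0)<\infty$. Also, $\Psi_r(z)\ge\Psi_1(0)-2|z|$. The minimizing property gives
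$$\Psi_1(0)-2|T_r(y)|+Q(y,T_r(y))\le\sup_{r'}\Psi_{r'}(z_0)+Q(y,z_0).$$
As all $B_j>0$, this proves the claim. In particular, for fixed $y,y'$, the number $\mathsf k(m,m')$ stays bounded away from zero as $r\to\infty$.

By (14)–(16),
$$\iint\Big[\frac{L_r(y,y')+L_r(y',y)}2-C_0\mathsf k(m,m')\Big]q_r(y)q_r(y')\,dy\,dy'\le M_r-\frac{M_r^2}{M_\infty}\longrightarrow0.$$
The bracket is nonnegative and $p/P>0$ everywhere. Hence, along a subsequence, the bracket tends to zero for almost every $(y,y')$. For such pairs, (15) forces
$$n\to0,\qquad n'\to0,\qquad\frac{L_r(y,y')}{L_r(y',y)}\to1.$$
The first limit means that $T_r(y)\to Sy$, where $S=\operatorname{diag}(\rho_j^2)$, and the second says the same of $y'$. Since $Sy\cdot y'=Sy'\cdot y$, the last limit shows that
$$2\log P(y)+2|y|^2+Q(y,Sy)$$
is almost everywhere constant. Thus $P$ is a Gaussian density.

Dividing characteristic functions in $P=\mu*\phi_1$ shows that $\mu$ is Gaussian. Its covariance $C$ satisfies $C\preceq F$, by (6). Therefore
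$$\mathcal D(F)=\det(I+C)\le\det(I+F)\le\mathcal D(F).$$
Equality in the first inequality gives $C=F$. By (5), equality in the second gives $\lambda_j(\Lambda-\lambda_j)=0$ for every $j$. ∎

## Appendix C. Proof of Theorem 3.2

Put $\tilde h=R^{-1/2}h$, and let $\tilde h_\delta$ be its mollification at scale $\delta$. Assumption (A2) says that $|\Sigma^{1/2}D\tilde h^\top w|\le|F^{1/2}w|$ for all $w$. This condition is convex in the Jacobian, so $\tilde h_\delta$ satisfies it everywhere. By (A1) and the chain rule,
$$\operatorname{Ent}_{\pi_0}\big((\psi\circ\tilde h_\delta)^2\big)\le2\int(\nabla\psi^\top F\nabla\psi)\circ\tilde h_\delta\,d\pi_0.$$
Letting $\delta\to0$ shows that the law of $\tilde h(X)$ satisfies $\mathrm{LSI}(F)$. Theorem 3.1 and (3) now give $K_2\le\mathcal D(F)$.

Each factor $1+(2+\Lambda)\lambda_j$ is at most $(1+\Lambda)^2$, and also at most $e^{(2+\Lambda)\lambda_j}$. It equals one when $\lambda_j=0$. This proves (4), and the error bounds follow from (2).

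Suppose finally that the prior is Gaussian with covariance $\Sigma$ and that $K_2=\mathcal D(F)$. By Theorem 3.1, $\tilde h(X)$ has covariance $F$. For every $w$, the Gaussian Poincaré inequality and (A2) give
$$w^\top Fw=\operatorname{Var}\big(w\cdot\tilde h(X)\big)\le\mathbb E\big|\Sigma^{1/2}D\tilde h(X)^\top w\big|^2\le w^\top Fw.$$
Equality in the Gaussian Poincaré inequality holds only for affine functions, as the Hermite expansion shows. Hence $h$ is affine. ∎

## Appendix D. Proof of Theorem 3.3

After a rotation of the observations, $F$ is diagonal. If $\Lambda<1$, then $\mathcal D(F)\le2^d$, and the map $h=0$, with $K_2=1$, suffices.

Assume that $\Lambda\ge1$, and let $k\ge1$ be the number of indices with $\Lambda\lambda_j\ge1$. Since $1+(2+\Lambda)\lambda_j\le4\max\{1,\Lambda\lambda_j\}$,
$$\mathcal D(F)\le2^d\prod_{j\le k}\sqrt{\Lambda\lambda_j}.\tag{17}$$
Take $X\sim\mathcal N(0,I_{k+1})$ and
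$$h(x)=2^{-1/2}F^{1/2}\big(|x|,x_2,\dots,x_k,0,\dots,0\big)^\top.$$
The vector in parentheses is a $\sqrt2$-Lipschitz function of $x$, so (A2) holds. The zero coordinates do not affect $K_2$, and we work in $\mathbb R^k$.

Write $\|s\|_*^2=\sum_{j=2}^ks_j^2/\lambda_j$. Using polar coordinates for $(X_1,X_{k+1})$, we find that $h(X)$ has density
$$a(s_1)\,\mathbf 1\big\{\|s\|_*<s_1/\sqrt\Lambda\big\},\qquad a(t)=Ct\,e^{-t^2/\Lambda},$$
where $C$ is a normalizing constant. Consider the set
$$\Omega=\big\{y:\ 2\Lambda\le y_1\le3\Lambda,\ \|y\|_*\le\sqrt\Lambda\big\}.$$
Its volume is $\prod_{j\le k}\sqrt{\Lambda\lambda_j}$ times the volume of the unit ball in $\mathbb R^{k-1}$, the latter being one when $k=1$.

For $y\in\Omega$, the ratio
$$\frac{a(y_1+t)}{a(y_1)}=\Big(1+\frac t{y_1}\Big)e^{-(2y_1t+t^2)/\Lambda}$$
is at most $e^{7|t|}$ for $t>-y_1$, and at least $e^{-7}$ for $0\le t\le1$. The upper estimate gives
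$$\mu*\phi_1(y)\le a(y_1)\int e^{7|v_1|}\phi_1(v)\,dv.$$
Next, let $|v|<1$ and $v_1>0$. Since $1/\lambda_j\le\Lambda$ for $j\le k$, we have
$$\|y+v\|_*<2\sqrt\Lambda<(y_1+v_1)/\sqrt\Lambda.$$
The lower estimate therefore gives
$$\mu*\phi_{1/2}(y)\ge e^{-7}a(y_1)\int_{\{|v|<1,\ v_1>0\}}\phi_{1/2}(v)\,dv.$$
On $\Omega$, the integrand in (3) is thus bounded below by a positive constant depending only on $k$. Integrating over $\Omega$ and using (17) completes the proof. ∎
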